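\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\normal}{{\sf N}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Theory of Generalization Before Alignment\\ in Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common account of feature learning is that a network first aligns its neurons with the relevant directions of the target, and can then fit functions of those directions. We show that alignment is neither necessary nor sufficient. For Gaussian multi-index targets, we determine the limiting test error after one gradient step on the first layer and ridge regression on the second, at all non-critical polynomial scalings that keep the weights bounded. For non-degenerate targets, we do the same for any fixed number of steps on the correlation loss. A non-degenerate polynomial of degree $q$ and information exponent $\ell$ in dimension $d$ is learned in one step once the sample size exceeds $d^{\ell q/(q+1)}$, and this exponent is sharp, although alignment requires $d^\ell$ samples. We also settle two conjectures of Dandi, Krzakala, Loureiro, Pesce and Stephan. The first says that the network does no better than a kernel outside the learned subspace. It is false in general, and we prove it for one aligning step. The second says that bounded width suffices inside the learned subspace. For one step, it is true when that subspace has dimension at most four, and false in dimension five.
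\end{abstract}

\section{Introduction}

Neural networks can adapt their representation to low-dimensional structure in the data. The standard model for studying this ability is the Gaussian \emph{multi-index model}, in which the label depends on a fixed number of linear projections of a $d$-dimensional input. Rotation-invariant kernels and random features do not benefit from this structure. They need about $d^q$ samples and features to fit a component of degree $q$ \cite{MMM22}.

A few large gradient steps on the first layer, followed by ridge regression on the second, already do better. \cite{DLS22} learn polynomials with a non-degenerate quadratic part from about $d^2$ samples in one step, and \cite{ZWFL25} reduce this to $d^{1+1/T}$ with $T$ steps. For a target whose lowest Hermite degree, or \emph{information exponent}, is $\ell$, \cite{DKL24} show that about $d^\ell$ samples are necessary and sufficient for one step to give the neurons a non-vanishing overlap with the target directions. All of these results pass through such \emph{alignment}.

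The link between alignment and test error is much less clear. Call the span of the target directions with which the neurons align the \emph{learned subspace} $V$. \cite{DKL24} make two conjectures about it, which we formulate as follows.
\begin{itemize}
\item[\textbf{(A)}] If the sample size or the width is $O(d^\kappa)$, then ridge regression can only fit functions that are polynomials of degree at most $\kappa$ in the directions orthogonal to $V$.
\item[\textbf{(B)}] A large enough width, independent of $d$, suffices to approximate the part of the target that depends only on $V$ to any given accuracy.
\end{itemize}
They prove (A) for one step when the sample size and width are proportional to $d$. Together, the conjectures would reduce generalization to alignment. This leads to the questions that we study:
\begin{quote}
\textit{Which functions can a two-layer network fit after a few gradient steps, and at what sample size and width? Is the answer determined by the learned subspace?}
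\end{quote}

\begin{table}[t]
\centering
\begin{tabular}{lccccc}
\toprule
& Random & \multicolumn{2}{c}{One step} & \multicolumn{2}{c}{Two steps}\\
Target & features & Alignment & Learning & Alignment & Learning\\
\midrule
$H_2$ & $2$ & $2$ & $\mathbf{4/3}$ & $3/2$ & $\mathbf{6/5}$\\
$H_2+H_4$ & $4$ & $2$ & $\mathbf{8/5}$ & $3/2$ & $\mathbf{4/3}$\\
$H_3$ & $3$ & $3$ & $\mathbf{9/4}$ & $7/3$ & $\mathbf{21/10}$\\
\bottomrule
\end{tabular}
\caption{Sample exponents $\log n/\log d$ for single-index Hermite targets. Below the alignment exponent, all overlaps vanish (Theorem \ref{thm:weights}). The learning exponent is the sharp threshold for vanishing test error (Corollary \ref{cor:sample}).}
\label{tab}
\end{table}

\paragraph{Main Contributions.}
\begin{itemize}
\item In Section \ref{sec:features}, we assign a \emph{cost} to each homogeneous polynomial. It depends on the degree, and on the order of vanishing on the image of the gradient map of the leading part of the target. The cost governs both the correlation of the polynomial with a trained neuron (Theorem \ref{thm:weights}) and the norm of a second layer that represents it (Theorem \ref{thm:features}).

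\item We prove that if the smaller of the sample size and the width is $d^\kappa$, ridge regression learns the components of cost below $\kappa$ and none of those of cost above $\kappa$ (Theorem \ref{thm:test}). The lower bound holds for all ridge parameters simultaneously.

\item We deduce the sharp sample exponent for any fixed number $T$ of steps (Corollary \ref{cor:sample} and Table \ref{tab}). It is $\ell q/(q+1)$ for $T=1$, and $1+(q-1)/(qT+1)$ for $\ell=2$. These are strictly below the exponents $\ell$ and $1+1/T$ quoted above.

\item We disprove (A), and prove it for every $\kappa$ in the case of one aligning step (Corollary \ref{cor:A}). For one step, we prove (B) when $\ell\le2$ or $\dim V\le 4$. We give counterexamples with $\dim V=5$, in which the necessary width is an arbitrarily high power of $d$ (Corollary \ref{cor:B}).
\end{itemize}

\subsection{Related Works}

\paragraph{Test error after a few gradient steps.}
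Precise results have mostly concerned the regime where sample size, width and dimension are proportional \cite{BES22,CPD24,DKL24}. In that regime, with $\ell=T=1$, \cite{MLHD24} expand the features in powers of the step size. They find that a step too small to align the neurons still creates polynomial features, and that these can fit part of a quadratic component. This is already in tension with (A). We use an expansion in the step size as well, and for $\ell=\kappa=1$ our thresholds agree with their step size windows. See \cite{YMS26} for a refinement with anisotropic inputs, and \cite{MH26} for two steps at linear width. When $\ell\ge2$, the useful part of the gradient depends on the initial overlap of each neuron, so we expand in that variable too.

\paragraph{Sample complexity of multi-index models.}
With a diverging number of steps, online SGD learns single-index models with $\ell\ge2$ from about $d^{\ell-1}$ samples \cite{BGJ21}. Smoothing or batch reuse lowers this further \cite{DNGL23,LOSW24}. \cite{ZWFL25} reach $d^{1+o(1)}$ for generic multi-index models, and their analysis suggests that a bounded number of steps cannot do so. We prove such a lower bound for the procedure studied here. The procedures of \cite{DLS22,ZWFL25} differ from ours, for example in using weight decay and resampled biases, so our comparison with them is between exponents at an equal number of steps.

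\paragraph{Techniques.}
Fractional learning thresholds arise for kernels on spiked inputs in \cite{GMMM20}. Building polynomials by weighting neurons according to their random parameters appears in \cite{ALL19,DLS22}, and power series for first-layer dynamics appear in \cite{ABM22}. Our bound for ridge regression is a leave-one-out argument as in \cite{Zha03}. The threshold between dimensions four and five comes from the classical theory of forms with vanishing Hessian \cite{GN76,Per00,Los04}.

\section{Preliminaries}

\textbf{Notation.} We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean structure on vectors and the standard Gaussian $L^2$ structure on functions. For matrices, $\|\cdot\|$ is the operator norm. A \emph{form} is a homogeneous polynomial on $\R^r$. Let $H_k$ be the probabilist's Hermite polynomials, and let $Q\mapsto H[Q]$ be the linear map that sends $\prod_i z_i^{\alpha_i}$ to $\prod_iH_{\alpha_i}(z_i)$. This map commutes with rotations. For a random variable $X$ and a deterministic $a_d>0$, we write $X\lesssim a_d$ if $(\E|X|^p)^{1/p}=O(a_d)$ for every fixed $p<\infty$. All limits are as $d\to\infty$.

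\subsection{Problem Setting}

The data are i.i.d.\ copies of
\[
x\sim\normal(0,I_d),\qquad y=f_\star(x)+\varepsilon,\qquad f_\star(x)=g(U^\top x),
\]
where $U\in\R^{d\times r}$ has orthonormal columns and $\varepsilon\sim\normal(0,\sigma_\varepsilon^2)$ is independent of $x$. We identify a function $\phi$ on $\R^r$ with $x\mapsto\phi(U^\top x)$.

The network has $N$ neurons, initialized independently with $a_j\sim\operatorname{Unif}[-1,1]$ and $w_{j,0}\sim\operatorname{Unif}(\mathbb S^{d-1})$. We take $T$ gradient steps on the correlation loss, each on a fresh batch $\mathcal B_t$ of size $n_0$:
\begin{equation}\label{eq:gd}
w_{j,t+1}=w_{j,t}+\eta\, a_j\nabla\hat L_t(w_{j,t}),\qquad
\hat L_t(w)=\frac1{n_0}\sum_{(x,y)\in\mathcal B_t}y\,\sigma(\ip wx).
\end{equation}
Let $\varphi(x)=N^{-1/2}(\sigma(\ip{w_{j,T}}x))_{j\le N}$ and $f_c=\ip c\varphi$. On $n$ further samples $(\tilde x_i,\tilde y_i)$ we run ridge regression, and we measure the excess test error:
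\[
\hat c_\lambda=\argmin_{c\in\R^N}\frac1n\sum_{i=1}^n(\tilde y_i-f_c(\tilde x_i))^2+\lambda\|c\|^2,
\qquad \risk(\lambda)=\|f_\star-f_{\hat c_\lambda}\|^2 .
\]

For $T=1$, \eqref{eq:gd} is exactly a step on the squared loss of a network whose initial output is zero. One can arrange this by subtracting the initial network. Alternatively, as in \cite{DKL24}, one can add a copy $(-a_j,w_{j,0})$ of each neuron. We call this the \emph{mirrored} initialization, and we prove that both conjectures fail for it too. Our $\eta$ is the step size of \cite{DKL24} divided by the width.

\subsection{Conditions}

\begin{condition}[Asymptotic setting]\label{cond:limit}
The objects $r,T,g,\sigma,\sigma_\varepsilon$ are fixed. The sizes $n$ and $N$ are at most polynomial in $d$, and $n_0/d\to\infty$.
\end{condition}

\begin{condition}[Target]\label{cond:target}
The function $g$ is polynomially bounded, and $g=\sum_{k\ge\ell}H[g_k]$ for forms $g_k$ of degree $k$, where $\ell\ge1$ and $g_\ell\ne0$. If $T\ge2$, the target is also \emph{non-degenerate}, meaning that $\det\nabla^2g_\ell\not\equiv0$.
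\end{condition}

Non-degeneracy forces $\ell\ge2$. It holds for every single-index target with $\ell\ge2$, and for $\ell=2$ it is the full-rank assumption of \cite{DLS22}. We do not need it for one step.

For $G\sim\normal(0,1)$, put $\mu_k(s)=\E\,\sigma^{(k)}(sG)$.

\begin{condition}[Activation]\label{cond:act}
The function $\sigma$ is smooth, each of its derivatives of order at least one is bounded, and $\mu_k(1)\ne0$ for all $k\ge0$. Either $\sigma$ or $\sigma'$ has distinct finite limits at $\pm\infty$.
\end{condition}

This holds for $\sigma_0(\cdot+b)$, where $\sigma_0$ is tanh, sigmoid, softplus or GELU, for all but countably many $b$. Indeed, each $\mu_k(1)$ is a nonzero analytic function of $b$.

Define $S_0=0$ and $S_{t+1}=1+(\ell-1)S_t$, and write $S=S_T$. Thus $S=1$ if $T=1$, and $S=T$ if $\ell=2$.

\begin{condition}[Step size]\label{cond:step}
We have $\eta^2\asymp d^{\,\ell-2+\nu}$ for a fixed real $\nu\le1/S$, and $\eta^2=O(n_0/d)$.
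\end{condition}

The two upper bounds keep the signal and the sampling noise in the update, respectively, of order at most one. We set
\[
\theta=1-S\max(\nu,0)\in[0,1].
\]

\section{Analysis of the Trained Features}\label{sec:features}

Let $Z=\{\nabla g_\ell(\pi):\pi\in\R^r\}$. For a nonzero form $Q$, let $\ord(Q)$ be the largest $j$ such that all partial derivatives of $Q$ of order less than $j$ vanish on $Z$. By homogeneity, they then vanish on the cone $\R Z$. We define
\begin{equation}\label{eq:cost}
\cost(Q)=\theta\deg(Q)+(1-\theta)\ord(Q).
\end{equation}
For a non-degenerate target, $Z$ has non-empty interior, so $\cost(Q)=\theta\deg(Q)$. For $\ell\le2$, the cone $\R Z$ is a subspace. Each variable of a monomial then costs $\theta$ if it lies along this subspace, and $1$ if it is orthogonal to it.

\begin{theorem}[Geometry of the weights]\label{thm:weights}
Under Conditions \ref{cond:limit}--\ref{cond:step}, each neuron $(a,w_t)$ satisfies $\|w_T\|\lesssim1$ and $\ip{w_T}{w_0}-1\lesssim d^{-c_0}$ for some $c_0>0$. For every nonzero form $Q$,
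\[
Q(U^\top w_T)\lesssim d^{-\cost(Q)/2}.
\]
In particular, $\|U^\top w_T\|\lesssim d^{-\theta/2}$. If $T=1$, then moreover
\begin{equation}\label{eq:cone}
\big\|U^\top w_1-\eta\, a\,\mu_\ell(1)\nabla g_\ell(U^\top w_0)\big\|\lesssim d^{-1/2}.
\end{equation}
\end{theorem}

So the learned subspace is $V=\{0\}$ whenever $\theta>0$. If $T=1$ and $\theta=0$, then \eqref{eq:cone} shows that $V=\operatorname{span}Z$, because $\sqrt d\,U^\top w_0$ is asymptotically standard Gaussian. The overlaps concentrate near the cone $\R Z$, which can be much smaller than $V$.

\paragraph{Proof Idea.}
A neuron with overlap $\rho$ receives a population update of size $\eta\rho^{\ell-1}$. The sampling noise adds only $d^{-1/2}$ to the overlap. We iterate this bound and expand $Q$ around a point of the cone.

\medskip
We next describe the functions that the second layer can build. Let $z\sim\normal(0,I_r)$ be independent of $G$, and put $\Lambda(\pi,s)=\E[g(z)\sigma(\ip\pi z+sG)]$. The population version of \eqref{eq:gd}, with effective step $b=\eta a$ and initial overlap $\pi$, is the dimension-free recursion
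\begin{equation}\label{eq:reduced}
(\pi_0,s_0)=\big(\pi,\sqrt{1-\|\pi\|^2}\big),\qquad
(\pi_{t+1},s_{t+1})=(\pi_t,s_t)+b\,\nabla\Lambda(\pi_t,s_t).
\end{equation}
For an integer $i\ge0$ and a multi-index $\alpha$, define a polynomial in $z$ and its \emph{weight} by
\[
J_{i,\alpha}(z)=\partial_b^i\partial_\pi^\alpha\,\E_G\,\sigma(\ip{\pi_T}z+s_TG)\Big|_{b=0,\,\pi=0},
\qquad \wt(i,\alpha)=|\alpha|-(\ell-2+\nu)\,i .
\]
Across neurons, $b$ is of order $\eta$ and $\pi$ is of order $d^{-1/2}$. Hence $b^i\pi^\alpha$ is of order $d^{-\wt(i,\alpha)/2}$.

\begin{theorem}[Polynomial features]\label{thm:features}
Let Conditions \ref{cond:limit}--\ref{cond:step} hold.
\begin{enumerate}
\item[(a)] Fix $i,\alpha$ and an integer $M>i+|\alpha|$. For $1\le D\le\sqrt d$, put $B=d^{\wt(i,\alpha)}D^{2\ell(i+1)}$. There is $c\in\R^N$, depending only on $U$ and the initialization, such that
\[
\|c\|^2\le CB,\qquad \E\|f_c-J_{i,\alpha}\|^2\le CB\,(N^{-1}+D^{-2M})+o(1).
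\]
The constant $C$ and the $o(1)$ term do not depend on $D$ or $N$.
\item[(b)] For $\kappa\ge0$, let $P_{>\kappa}$ be the orthogonal projection onto the closed span of $\{H[Q]:\cost(Q)>\kappa\}$. The closed span of $\{J_{i,\alpha}:\wt(i,\alpha)\le\kappa\}$ contains the range of $I-P_{>\kappa}$.
\end{enumerate}
\end{theorem}

\paragraph{Proof Idea.}
All neurons are obtained by applying the same random smooth map to their initial values. We weight them by a function of $(a,U^\top w_0)$ with prescribed moments, so that their average returns a single Taylor coefficient. The moment conditions cancel the other coefficients exactly, including their sampling noise. This matters because the noise in one neuron can be far larger than its signal. Part (b) is a statement about the leading terms of a formal power series.

\section{Learning Multi-Index Functions}\label{sec:learning}

\subsection{Analysis of Test and Approximation Errors}

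Define $P_{\ge\kappa}$ in the same way as $P_{>\kappa}$. The two agree unless $\kappa$ lies in the discrete set $\mathcal K=\{\theta i+j: i,j=0,1,\dots\}$ of critical exponents.

\begin{theorem}[Test error]\label{thm:test}
Let Conditions \ref{cond:limit}--\ref{cond:step} hold, and let $\kappa>0$.
\begin{enumerate}
\item[(a)] If $\min(n,N)=\Omega(d^\kappa)$, there is $\delta=\delta(\kappa,\theta)>0$ such that $\lambda=d^\delta/n$ gives
\[
\limsup\E\,\risk(\lambda)\le\|P_{\ge\kappa}\,g\|^2 .
\]
\item[(b)] If $\min(n,N)=O(d^\kappa)$, then
\[
\inf_{\lambda>0}\risk(\lambda)\ge\|P_{>\kappa}\,g\|^2-o_\sP(1).
\]
This part uses only the upper bounds on $\eta$, and does not use $n_0/d\to\infty$.
\end{enumerate}
In particular, if $\min(n,N)\asymp d^\kappa$ with $\kappa\notin\mathcal K$, then $\inf_\lambda\risk(\lambda)\to\|P_{>\kappa}\,g\|^2$ in probability.
\end{theorem}

For $\theta=1$ the cost is the degree, and we recover the known picture for random features \cite{MMM22}. Every smaller $\theta$ lowers the cost of some polynomials, although alignment only occurs at $\theta=0$. The next result concerns arbitrary second layers.

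\begin{theorem}[Approximation error]\label{thm:approx}
Let Conditions \ref{cond:limit}--\ref{cond:step} hold.
\begin{enumerate}
\item[(a)] If $\theta=0$, then for every $\delta>0$ there is a width $N$, independent of $d$, such that
\[
\limsup\E\inf_c\|f_c-(I-P_{>0})g\|^2\le\delta .
\]
\item[(b)] If $N=O(d^\kappa)$ with $\kappa\ge0$, then $\inf_c\|f_\star-f_c\|^2\ge\|P_{>\kappa}\,g\|^2-o_\sP(1)$.
\end{enumerate}
\end{theorem}

\paragraph{Proof Idea.}
The upper bounds follow from Theorem \ref{thm:features}. For the lower bounds, Theorem \ref{thm:weights} shows that fitting $H[Q]$ requires $\|c\|^2$ of order at least $d^{\cost(Q)}$. We prove that every second layer with bounded error has $\|c\|^2\le Nd^{o(1)}$. We also prove that the ridge solution has $\|\hat c_\lambda\|^2\le nd^{o(1)}$ when $N$ is polynomially larger than $n$.

\subsection{Sample Complexity}

\begin{corollary}\label{cor:sample}
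Let $g$ be a non-degenerate polynomial of degree $q$, and let Conditions \ref{cond:limit}--\ref{cond:act} hold with $n_0=n\asymp d^\kappa$. Put
\[
\kappa_T=\ell-1+\frac{q-\ell+1}{qS+1}.
\]
If $\kappa>\kappa_T$, then $\E\,\risk(\lambda)\to0$ for $N=n$ and suitable $\eta,\lambda$. If $\kappa<\kappa_T$, then for every polynomial width and every $\eta=O(\sqrt{n/d})$,
\[
\inf_{\lambda>0}\risk(\lambda)\ge\|H[g_q]\|^2-o_\sP(1).
\]
\end{corollary}

By Theorem \ref{thm:weights}, all overlaps vanish when $\kappa<\ell-1+1/S$. Since $\kappa_T$ is strictly smaller, each of these targets has a range of sample exponents in which the network generalizes without alignment. Since $\kappa_T>\ell-1$, no fixed number of such steps attains the exponent of online SGD.

\subsection{The Two Conjectures}

For a subspace $V\subseteq\R^r$, choose an orthonormal basis adapted to $V\oplus V^\perp$. Let $P_{V,>\kappa}$ project onto the Hermite polynomials of degree greater than $\kappa$ in the variables of $V^\perp$. Conjecture (A) asserts that $\risk(\lambda)\ge\|P_{V,>\kappa}\,g\|^2-o_\sP(1)$ for all $\lambda$, whenever $\min(n,N)=O(d^\kappa)$.

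\begin{corollary}\label{cor:A}
Let $T=1$ and let Conditions \ref{cond:limit}--\ref{cond:step} hold.
\begin{enumerate}
\item[(a)] If $\theta=0$, then (A) holds with $V=\operatorname{span}Z$, for every $\kappa>0$.
\item[(b)] Let $g=H_2$, $n_0=n\asymp d^{7/4}$, $N=d$ and $\eta=\sqrt{n/d}$. Then $\max_j\|U^\top w_{j,1}\|\to0$ in probability, so (A) predicts an error of at least $2-o_\sP(1)$. However, $\E\,\risk(\lambda)\to0$ for a suitable $\lambda$. The same holds for the mirrored initialization.
\end{enumerate}
\end{corollary}

Conjecture (B) asserts that bounded width approximates $\E[g(z)\mid P_Vz]$, where $P_V$ projects onto $V$. By Theorem \ref{thm:approx}, the obstruction is a polynomial that vanishes on $Z$ but not on its span.

\begin{corollary}\label{cor:B}
Let $T=1$, $\theta=0$ and $V=\operatorname{span}Z$, and let Conditions \ref{cond:limit}--\ref{cond:step} hold.
\begin{enumerate}
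\item[(a)] If $\ell\le2$ or $\dim V\le4$, then (B) holds.
\item[(b)] Let $r=5$, fix an integer $m\ge2$, and let
\[
g=H\big[z_1z_4^2+z_2z_4z_5+z_3z_5^2\big]+H[Q^m],\qquad Q=z_1z_3-z_2^2 .
\]
Then $V=\R^5$, so every target direction is learned. However, if $N=O(d^\kappa)$ with $\kappa<m$, then
\[
\inf_c\|f_\star-f_c\|^2\ge\|H[Q^m]\|^2-o_\sP(1).
\]
For bounded $N$, the same holds for the mirrored initialization.
\end{enumerate}
\end{corollary}

The cubic in (b) is Perazzo's example of a form whose partial derivatives are linearly independent but algebraically dependent \cite{Per00}.

\section{Conclusion}

We have shown that the cost \eqref{eq:cost} determines which components of a multi-index target are learned after a few gradient steps. The learned subspace omits two things that enter this cost. One is the rate at which the overlaps vanish, which allows generalization before alignment. The other is the shape of the set on which the overlaps concentrate, which can prevent generalization after alignment.

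\paragraph{Future Work.}
For $T\ge2$, our results require the correlation loss and a non-degenerate target. In particular, we do not cover staircase targets trained for several steps on the squared loss. We also leave open the error at the critical exponents $\kappa\in\mathcal K$, non-smooth activations, reused batches, and step sizes for which the weights diverge. Apart from the counterexample to (B), our lower bounds are proved for independent neurons only.

{\small
\begin{thebibliography}{GMMM20}
\bibitem[ABM22]{ABM22} E.~Abbe, E.~Boix-Adser\`a, and T.~Misiakiewicz. The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. In \emph{COLT}, 2022.
\bibitem[ALL19]{ALL19} Z.~Allen-Zhu, Y.~Li, and Y.~Liang. Learning and generalization in overparameterized neural networks, going beyond two layers. In \emph{NeurIPS}, 2019.
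\bibitem[BES+22]{BES22} J.~Ba, M.~A. Erdogdu, T.~Suzuki, Z.~Wang, D.~Wu, and G.~Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. In \emph{NeurIPS}, 2022.
\bibitem[BGJ21]{BGJ21} G.~Ben Arous, R.~Gheissari, and A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{JMLR}, 22, 2021.
\bibitem[CPD+24]{CPD24} H.~Cui, L.~Pesce, Y.~Dandi, F.~Krzakala, Y.~M. Lu, L.~Zdeborov\'a, and B.~Loureiro. Asymptotics of feature learning in two-layer networks after one gradient-step. In \emph{ICML}, 2024.
\bibitem[DKL+24]{DKL24} Y.~Dandi, F.~Krzakala, B.~Loureiro, L.~Pesce, and L.~Stephan. How two-layer neural networks learn, one (giant) step at a time. \emph{JMLR}, 25, 2024.
\bibitem[DLS22]{DLS22} A.~Damian, J.~D. Lee, and M.~Soltanolkotabi. Neural networks can learn representations with gradient descent. In \emph{COLT}, 2022.
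\bibitem[DNGL23]{DNGL23} A.~Damian, E.~Nichani, R.~Ge, and J.~D. Lee. Smoothing the landscape boosts the signal for SGD: Optimal sample complexity for learning single index models. In \emph{NeurIPS}, 2023.
\bibitem[GMMM20]{GMMM20} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. When do neural networks outperform kernel methods? In \emph{NeurIPS}, 2020.
\bibitem[GN76]{GN76} P.~Gordan and M.~Noether. Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. \emph{Math. Ann.}, 10, 1876.
\bibitem[Los04]{Los04} C.~Lossen. When does the Hessian determinant vanish identically? \emph{Bull. Braz. Math. Soc.}, 35, 2004.
\bibitem[LOSW24]{LOSW24} J.~D. Lee, K.~Oko, T.~Suzuki, and D.~Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. In \emph{NeurIPS}, 2024.
\bibitem[MH26]{MH26} B.~Moniri and H.~Hassani. Feature learning in linear-width two-layer networks: Two vs.\ one step of gradient descent. arXiv:2605.17767, 2026.
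\bibitem[MLHD24]{MLHD24} B.~Moniri, D.~Lee, H.~Hassani, and E.~Dobriban. A theory of non-linear feature learning with one gradient step in two-layer neural networks. In \emph{ICML}, 2024.
\bibitem[MMM22]{MMM22} S.~Mei, T.~Misiakiewicz, and A.~Montanari. Generalization error of random feature and kernel methods: Hypercontractivity and kernel matrix concentration. \emph{Appl. Comput. Harmon. Anal.}, 59, 2022.
\bibitem[Per00]{Per00} U.~Perazzo. Sulle variet\`a cubiche la cui hessiana svanisce identicamente. \emph{Giornale di Matematiche}, 38, 1900.
\bibitem[Tro12]{Tro12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[YMS26]{YMS26} E.~Young, G.~Mont\'ufar, and R.~Sonthalia. One-step feature learning in two-layer networks: Polynomial features. arXiv:2612.15423, 2026.
\bibitem[Zha03]{Zha03} T.~Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Computation}, 15, 2003.
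\bibitem[ZWFL25]{ZWFL25} B.~Zhang, Z.~Wang, H.~Fu, and J.~D. Lee. Neural networks learn generic multi-index models near information-theoretic limit. arXiv:2511.15120, 2025.
\end{thebibliography}
}

\appendix

\section{Additional Notation and Terminology}

We write $\nabla^mF(w)[v_1,\dots,v_k]$ for the $m$-th derivative tensor of $F$ contracted with $k\le m$ vectors, and $v^{\otimes k}$ for $k$ copies of $v$. Let $L(w)=\E[y\sigma(\ip wx)]$ and $\Psi=\nabla g_\ell$. Put $\theta_t=1-S_t\max(\nu,0)$ and $\rho_t=d^{-\theta_t/2}$. The recursion for $S_t$ and Condition \ref{cond:step} give
\begin{equation}\label{eq:rho}
d^{-1/2}=\rho_0\le\dots\le\rho_T\le1,\qquad \eta\rho_t^{\ell-1}=O(\rho_{t+1}),\qquad \eta/\sqrt{n_0}=O(d^{-1/2}).
\end{equation}
Also, $\theta_t>0$ for $t<T$, because $S_t<S_T$.

Bounds written with $\lesssim$ are uniform in the indices of neurons and samples, and in the parameter $D$. By the inequalities of H\"older, Minkowski and Jensen, they can be multiplied, added and averaged, and they survive conditional expectations. If polynomially many variables are $\lesssim a_d$ and $\delta>0$, then by Markov's inequality their maximum is at most $d^\delta a_d$, outside an event whose probability is smaller than any power of $d$. Finally, suppose that $\|v\|\lesssim a_d$, and that $x$ is independent of $v$ and is standard Gaussian or uniform on the sphere of radius $\sqrt d$. Then $\ip vx\lesssim a_d$.

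\section{Basic Lemmas}

For a form $Q$ of degree $k$, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E\big[H[Q](U^\top x)\,\sigma(\ip wx)\big]=\mu_k(\|w\|)\,Q(U^\top w).
\end{equation}
This holds for any matrix $U$ with orthonormal columns.

\begin{lemma}[Population gradient]\label{lem:pop}
Let $K\ge1$ and $\rho\in(0,1]$. Suppose that each $v\in\{w,v_1,\dots,v_m\}$ has $\|v\|\le K$ and $\|U^\top v\|\le K\rho$. Then for every unit vector $v_0$,
\[
|\nabla^{m+1}L(w)[v_0,\dots,v_m]|\le C_mK^{m+\ell}\rho^{\ell-1}\big(\rho+\|U^\top v_0\|\big).
\]
Of Condition \ref{cond:target}, this uses only that $g$ is polynomially bounded and orthogonal to polynomials of degree less than $\ell$.
\end{lemma}
\begin{proof}
Write $x=Uz+x_\perp$ with $z=U^\top x$, and put $x_s=sUz+x_\perp$. The derivative equals $\E[g(z)F(1)]$, where
\[
F(s)=\sigma^{(m+1)}(\ip w{x_s})\prod_{i=0}^m\ip{v_i}{x_s}.
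\]
Given $x_\perp$, the quantity $F^{(k)}(0)$ is a polynomial of degree at most $k$ in $z$. So $\E[g(z)F^{(k)}(0)]=0$ for $k<\ell$, and Taylor's theorem gives $|\E[g(z)F(1)]|\le\sup_{s\in[0,1]}\E|g(z)F^{(\ell)}(s)|$. Each of the $\ell$ differentiations produces a factor $\ip{U^\top v}z$ with $v\in\{w,v_0,\dots,v_m\}$, and $v_0$ is used at most once. H\"older's inequality finishes the proof.
\end{proof}

\begin{lemma}[Sampling noise]\label{lem:noise}
For deterministic $w,v_1,\dots,v_m$ and $A\in\R^{d\times k}$ with orthonormal columns,
\[
\big\|A^\top\nabla^{m+1}(\hat L_t-L)(w)[v_1,\dots,v_m]\big\|\lesssim\sqrt{k/n_0}\,\prod_{i=1}^m\|v_i\|,
\]
uniformly in these objects and in $k\le d$.
\end{lemma}
\begin{proof}
Fix $p\ge2$. Each of the $k$ coordinates is an average of $n_0$ centered i.i.d.\ variables. Since $\sigma^{(m+1)}$ is bounded, these have $L^p$ norm $O(\prod_i\|v_i\|)$. By the Marcinkiewicz--Zygmund inequality, the average has $L^p$ norm $O(n_0^{-1/2}\prod_i\|v_i\|)$. Now apply Minkowski's inequality in $L^{p/2}$ to the sum of squares.
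\end{proof}

\begin{lemma}[Propagation of derivatives]\label{lem:prop}
Let $D\ge1$. Let $b(\zeta)\in\R$ and $w_0(\zeta)\in\R^d$ be smooth random functions of a parameter of fixed dimension, independent of the batches. Let $w_{t+1}=w_t+b\nabla\hat L_t(w_t)$. Suppose that at a given $\zeta$, for every multi-index $\beta$ including $\beta=0$,
\[
\partial^\beta b\lesssim\eta D^{1-\ell},\qquad\|\partial^\beta w_0\|\lesssim1,\qquad\|U^\top\partial^\beta w_0\|\lesssim D\rho_0 .
\]
Then $\|\partial^\beta w_t\|\lesssim1$ and $\|U^\top\partial^\beta w_t\|\lesssim D\rho_t$ for all $\beta$ and $t\le T$. If $D=1$, then also $\eta\|\nabla\hat L_t(w_t)\|\lesssim1$ for $t<T$.
\end{lemma}
\begin{proof}
We use induction on $t$. By the chain rule, $\partial^\beta w_{t+1}-\partial^\beta w_t$ is a sum of a bounded number of terms
\begin{equation}\label{eq:chain}
\partial^{\beta_0}b\cdot\nabla^{m+1}\hat L_t(w_t)[\partial^{\beta_1}w_t,\dots,\partial^{\beta_m}w_t].
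\end{equation}
Split $\hat L_t=L+(\hat L_t-L)$. For the first part, apply Lemma \ref{lem:pop} with $\rho=\min(1,D\rho_t)$ and a random $K\lesssim1$. By \eqref{eq:rho}, this part has norm $\lesssim\eta D^{1-\ell}(D\rho_t)^{\ell-1}=O(\rho_{t+1})$. The batch $\mathcal B_t$ is independent of $b$ and $w_t(\cdot)$, so Lemma \ref{lem:noise} applies conditionally to the second part. Taking $A=I_d$ and $A=U$ shows that its norm is $\lesssim1$ and that its image under $U^\top$ has norm $\lesssim d^{-1/2}$. This completes the induction. The last claim is the same estimate with $m=0$ and with $\eta$ in place of $\partial^{\beta_0}b$.
\end{proof}

\begin{lemma}[Smoothness in the initialization]\label{lem:smooth}
Fix $k$, and let $1\le D\le\sqrt d$. Let $A\in\R^{d\times k}$ have orthonormal columns, and let $\omega$ be a uniformly random unit vector orthogonal to them, with $(A,\omega)$ independent of the batches. Let $w_T(u,\xi)$ be the result of \eqref{eq:gd} started from
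\begin{equation}\label{eq:param}
a=D^{-\ell}u,\qquad w_0=A\xi/\sqrt d+\sqrt{1-\|\xi\|^2/d}\;\omega .
\end{equation}
Let $x\sim\normal(0,I_d)$ be independent of $A$, $\omega$ and the batches. Then for $|\beta|\ge1$, uniformly for $(u,\xi)$ in a fixed compact set,
\[
\partial^\beta_{u,\xi}\,\sigma(\ip{w_T(u,\xi)}x)\lesssim D^{-|\beta|}.
\]
\end{lemma}
\begin{proof}
In the variable $\zeta=(u,\xi)/D$, we have $b=\eta a=\eta D^{1-\ell}\zeta_1$. Each differentiation of $w_0$ in $\zeta$ produces a factor $D/\sqrt d\le1$, and $\|U^\top\omega\|\lesssim d^{-1/2}$. So the hypotheses of Lemma \ref{lem:prop} hold. In the original variables, it gives $\|\partial^\beta_{u,\xi}w_T\|\lesssim D^{-|\beta|}$, and hence $\ip{\partial^\beta_{u,\xi}w_T}x\lesssim D^{-|\beta|}$. The claim follows from the chain rule, since the derivatives of $\sigma$ are bounded.
\end{proof}

A uniform $w_0\in\mathbb S^{d-1}$ has the form \eqref{eq:param} with $\xi=\sqrt dA^\top w_0$ independent of $\omega$. The density $\gamma_d$ of $\xi$ is proportional to $(1-\|\xi\|^2/d)^{(d-k-2)/2}$. It converges to the standard Gaussian density, with all its derivatives, uniformly on compact sets.

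\section{Proof of Theorem \ref{thm:weights}}

Apply Lemma \ref{lem:prop} with $D=1$ and constant functions $b=\eta a$ and $w_0$. This gives $\|w_t\|\lesssim1$ and $\|U^\top w_t\|\lesssim\rho_t$. Lemma \ref{lem:pop} with $v_0=w_0$ and Lemma \ref{lem:noise} with $A=w_0$ then give
\[
\ip{w_T}{w_0}-1\lesssim\sum_{t<T}\eta\big(\rho_t^\ell+n_0^{-1/2}\big)=O(\rho_{T-1}).
\]
So we may take $c_0=\theta_{T-1}/2$. If $T\ge2$, the target is non-degenerate and $\cost(Q)=\theta\deg Q$. The bound on $Q(U^\top w_T)$ then follows from $\|U^\top w_T\|\lesssim\rho_T$.

Now let $T=1$ and $\pi=U^\top w_0$. By \eqref{eq:stein}, $L(w)=\mu_\ell(\|w\|)g_\ell(U^\top w)+L_+(w)$, where $L_+$ corresponds to the target $g-H[g_\ell]$. Lemma \ref{lem:pop}, with $\ell+1$ in place of $\ell$, gives $\|\nabla L_+(w_0)\|\lesssim d^{-\ell/2}$. Since also $g_\ell(\pi)\lesssim d^{-\ell/2}$, we obtain
\[
\|U^\top\nabla L(w_0)-\mu_\ell(1)\Psi(\pi)\|\lesssim d^{-\ell/2}.
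\]
By Lemma \ref{lem:noise} and \eqref{eq:rho}, the left side of \eqref{eq:cone} is therefore $\lesssim d^{-1/2}+\eta d^{-\ell/2}+\eta n_0^{-1/2}=O(d^{-1/2})$.

Thus $U^\top w_1=X+Y$, where $X\in\R Z$, $\|X\|\lesssim d^{-\theta/2}$ and $\|Y\|\lesssim d^{-1/2}$. For a form $Q$ of degree $k$,
\begin{equation}\label{eq:taylorQ}
Q(X+Y)=\sum_{m=\ord(Q)}^k\frac1{m!}\nabla^mQ(X)[Y^{\otimes m}].
\end{equation}
The $m$-th term is $\lesssim d^{-(\theta(k-m)+m)/2}\le d^{-\cost(Q)/2}$. \qed

\section{Proof of Theorem \ref{thm:features}}

\subsection{Proof of Part (a)}

Write each neuron as in \eqref{eq:param} with $A=U$. On the cube $[-1,1]^{r+1}$, the pair $(u,\xi)$ has density $\frac12D^{-\ell}\gamma_d(\xi)$. By the Riesz representation theorem in a finite-dimensional space of polynomials, there is a fixed bounded function $\chi$, supported on this cube, such that
\[
\int\chi P=\partial_u^i\partial_\xi^\alpha P(0)\quad\text{for all polynomials $P$ of degree less than $M$.}
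\]
Define
\[
h(u,\xi)=(D^\ell/\eta)^i\,d^{|\alpha|/2}\,\frac{2D^\ell\chi(u,\xi)}{\gamma_d(\xi)},\qquad c_j=N^{-1/2}h(u_j,\xi_j).
\]
Since $d^{|\alpha|}\eta^{-2i}\asymp d^{\wt(i,\alpha)}$, we have $\|c\|^2\le\sup h^2\le CB$. We now compare $f_c(x)$ with $J_{i,\alpha}(U^\top x)$ in mean square, over all the randomness including the test point $x$.

\paragraph{Finite width.}
Given $x$ and the batches, $f_c(x)$ is an average of $N$ i.i.d.\ terms $h(u_j,\xi_j)\sigma(\ip{w_{j,T}}x)$. By Theorem \ref{thm:weights}, $\sigma(\ip{w_{j,T}}x)\lesssim1$. So $f_c(x)$ is within mean square distance $CB/N$ of its conditional mean
\begin{equation}\label{eq:mean}
(D^\ell/\eta)^i\,d^{|\alpha|/2}\;\E_\omega\int\chi(u,\xi)\,\sigma(\ip{w_T(u,\xi)}x)\,du\,d\xi .
\end{equation}

\paragraph{Taylor expansion.}
Expand $\sigma(\ip{w_T(u,\xi)}x)$ at the origin up to degree $M-1$, with the integral remainder. By Lemma \ref{lem:smooth}, the remainder is $\lesssim D^{-M}$. Put $b=\eta D^{-\ell}u$ and $\pi=\xi/\sqrt d$. By the choice of $\chi$, the quantity \eqref{eq:mean} is within mean square distance $CBD^{-2M}$ of
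\begin{equation}\label{eq:jet}
\E_\omega\,\partial_b^i\partial_\pi^\alpha\,\sigma(\ip{w_T}x)\big|_{b=0,\,\pi=0}.
\end{equation}
This does not involve $\eta$, $D$ or $N$.

\paragraph{Finite batches.}
Let $\bar w_t$ be the iterates with $L$ in place of $\hat L_t$. The component of $x$ orthogonal to $U$ and $\omega$ is centered and independent of the rest, so $\bar w_t=U\pi_t+s_t\omega$ with $(\pi_t,s_t)$ as in \eqref{eq:reduced}. At $(b,\pi)=0$, we have $w_t=\bar w_t=\omega$ for all $t$, and each derivative of $\bar w_t$ in $(b,\pi)$ is bounded. We claim that at this point
\[
\|\partial^\beta w_t-\partial^\beta\bar w_t\|\lesssim\sqrt{d/n_0}\quad\text{for every }\beta .
\]
This follows by induction on $t$ from \eqref{eq:chain}. Replacing $\hat L_t$ by $L$ changes each term by $\lesssim\sqrt{d/n_0}$, by Lemma \ref{lem:noise}. So does replacing the derivatives of $w_t$ by those of $\bar w_t$, because $\nabla^{m+1}L(\omega)$ is a bounded multilinear form by Lemma \ref{lem:pop} with $\rho=1$. Since $n_0/d\to\infty$, we may replace $w_T$ by $\bar w_T$ in \eqref{eq:jet}, with mean square error $o(1)$.

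\paragraph{Gaussian limit.}
After this replacement, \eqref{eq:jet} equals $\E_\omega\Phi(z,\ip\omega x)$, where $z=U^\top x$ and
\[
\Phi(z,v)=\partial_b^i\partial_\pi^\alpha\,\sigma(\ip{\pi_T}z+s_Tv)\big|_{b=0,\,\pi=0}.
\]
The function $\Phi$ does not depend on $d$, and both $\Phi$ and its gradient are polynomially bounded. Given $x$, the variable $\ip\omega x$ has the law of $G_1\|x_\perp\|/\|(G_1,\dots,G_{d-r})\|$, where the $G_l$ are independent standard Gaussians. The ratio of the two norms tends to one in every $L^p$. Hence $\E_\omega\Phi(z,\ip\omega x)-\E_G\Phi(z,G)\to0$ in mean square. Since $\E_G\Phi(z,G)=J_{i,\alpha}(z)$, this proves (a). \qed

\subsection{Proof of Part (b)}

We need the following lemma, which is proved in Section \ref{pf:trans}.

\begin{lemma}\label{lem:trans}
If $Q$ is a nonzero form with $\ord(Q)=j$, then the polynomial $\pi\mapsto\nabla^jQ(\Psi(\pi))[\pi^{\otimes j}]$ is not identically zero.
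\end{lemma}

Let $\phi=\sum_{k}H[Q_k]$, with $Q_k$ a form of degree $k$, be orthogonal to all $J_{i,\alpha}$ of weight at most $\kappa$. It suffices to show that every nonzero $Q_k$ has cost greater than $\kappa$. Suppose not, and let $k$ be the smallest degree with $Q_k\ne0$ and $\cost(Q_k)\le\kappa$.

We identify smooth functions of $(b,\pi)$ with their formal Taylor series at the origin, and give the monomial $b^i\pi^\alpha$ the weight $\wt(i,\alpha)$. Weights add under multiplication. Put $\varrho=(\|\pi_T\|^2+s_T^2)^{1/2}$ and
\[
\Gamma(b,\pi)=\sum_{k'\ge0}\mu_{k'}(\varrho)\,Q_{k'}(\pi_T).
\]
This series is well defined because $\pi_T$ has no constant term. By \eqref{eq:stein}, its coefficient of $b^i\pi^\alpha$ is $\ip{J_{i,\alpha}}\phi/(i!\,\alpha!)$. So $\Gamma$ has no monomial of weight at most $\kappa$. We obtain a contradiction by exhibiting one of weight $\cost(Q_k)$. Expanding $\sigma(\ip\pi z+sG)$ in $\pi$ shows that
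\begin{equation}\label{eq:Lambda}
\Lambda(\pi,s)=\mu_\ell(s)g_\ell(\pi)+\text{terms of degree at least $\ell+1$ in $\pi$}.
\end{equation}

\paragraph{The case $\nu\le0$.}
Here $\cost(Q_k)=k$. The series $\Gamma(0,\pi)=\sum_{k'}\mu_{k'}(1)Q_{k'}(\pi)$ has a nonzero part of weight $k$.

\paragraph{The case $\nu>0$ and $T=1$.}
Give $b^i\pi^\alpha$ the bidegree $(i,e)$, where $e=|\alpha|-(\ell-1)i$. Since $\theta=1-\nu$, its weight is $\theta(i+e)+(1-\theta)e$. By \eqref{eq:Lambda}, we have $\pi_1=X+Y$, where $X=\mu_\ell(1)\,b\,\Psi(\pi)$ has bidegree $(1,0)$, and $Y$ equals $\pi$ plus monomials with $i=1$ and $e\ge1$. All monomials of $s_1$ have $e\ge0$ as well. Hence $\mu_{k'}(\varrho)$ equals $\mu_{k'}(1)$ plus monomials with $e\ge0$ and $i+e\ge1$.

By \eqref{eq:taylorQ}, every monomial in the $k'$-th summand of $\Gamma$ has $i+e\ge k'$ and $e\ge\ord(Q_{k'})$. Its weight is therefore at least $\cost(Q_{k'})$. Let $j=\ord(Q_k)$, and consider the part of $\Gamma$ of bidegree $(k-j,j)$, whose weight is $\cost(Q_k)$. Summands with $k'>k$ do not contribute to it, since $i+e=k$. Nonzero summands with $k'<k$ do not contribute, since their cost exceeds $\kappa$. So this part equals
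\[
\frac{\mu_k(1)}{j!}\,(\mu_\ell(1)b)^{k-j}\,\nabla^jQ_k(\Psi(\pi))[\pi^{\otimes j}],
\]
which is nonzero by Lemma \ref{lem:trans}.

\paragraph{The case $\nu>0$ and $T\ge2$.}
Let $\Psi^{\circ t}$ be the $t$-fold composition of $\Psi$. We claim that for $t\le T$,
\begin{align*}
\pi_t&=(\mu_\ell(1)b)^{S_t}\Psi^{\circ t}(\pi)+\text{monomials of weight greater than }\theta_t,\\
s_t&=1+\text{monomials of positive weight},
\end{align*}
where the leading term of $\pi_t$ has weight $\theta_t$. This holds for $t=0$. Suppose that it holds for some $t<T$. The product of $b$ with $\ell-1$ coordinates of the leading term has weight $(\ell-1)\theta_t-(\ell-2+\nu)=\theta_{t+1}$, which is less than $\theta_t$. A product of $b$ with at least $\ell$ coordinates of $\pi_t$ has weight at least $\theta_{t+1}+\theta_t>\theta_{t+1}\ge0$. The claim for $t+1$ now follows from \eqref{eq:reduced} and \eqref{eq:Lambda}.

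The target is non-degenerate, so $\cost(Q_{k'})=\theta k'$, and $k$ is the smallest degree with $Q_k\ne0$. All monomials of $\mu_{k'}(\varrho)$ have nonnegative weight, and the non-constant ones of weight zero are divisible by $b$. Hence the monomials of the $k'$-th summand have weight at least $\theta k'$, and in the case of equality their degree in $b$ is at least $k'S$. The part of $\Gamma$ with weight $\theta k$ and degree $kS$ in $b$ is therefore
\[
\mu_k(1)\,(\mu_\ell(1)b)^{kS}\,Q_k(\Psi^{\circ T}(\pi)).
\]
The image of $\Psi$ has non-empty interior, so $P\circ\Psi\ne0$ for every polynomial $P\ne0$. Applying this $T$ times shows that the last display is nonzero. \qed

\section{Proofs of Theorems \ref{thm:test} and \ref{thm:approx}}

\subsection{Upper Bounds}

\paragraph{Proof of Theorem \ref{thm:approx}(a).}
By Theorem \ref{thm:features}(b) with $\kappa=0$, we can approximate $(I-P_{>0})g$ arbitrarily well by a fixed finite combination of polynomials $J_{i,\alpha}$ of weight at most zero. Apply Theorem \ref{thm:features}(a) to each of them, with $M>\max(i+|\alpha|,\ell(i+1))$. The error $CB(N^{-1}+D^{-2M})$ becomes arbitrarily small if we take first $D$ and then $N$ to be large constants. The claim follows by linearity of $c\mapsto f_c$. \qed

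\paragraph{Proof of Theorem \ref{thm:test}(a).}
Let $\kappa_-$ be the largest element of $\mathcal K$ strictly below $\kappa$, and put $\delta=(\kappa-\kappa_-)/3\le1/3$. Then $P_{>\kappa_-}=P_{\ge\kappa}$. Let $J$ be a fixed finite combination of polynomials $J_{i,\alpha}$ of weight at most $\kappa_-$. Apply Theorem \ref{thm:features}(a) to each of them, with $D^{2\ell(i+1)}=d^\delta$ and $M$ large. Since $B\le d^{\kappa-2\delta}$, we obtain $c^*$, independent of the ridge sample, such that
\begin{equation}\label{eq:comp}
\E\|f_{c^*}-J\|^2\to0,\qquad\lambda\|c^*\|^2=O(d^{-\delta}).
\end{equation}

Add an independent sample with index $n+1$, and write $\varphi_i=\varphi(\tilde x_i)$. Let $c^+$ minimize
\[
\sum_{i\le n+1}(\tilde y_i-\ip c{\varphi_i})^2+\lambda n\|c\|^2,
\]
and let $e_i=\tilde y_i-\ip{c^+}{\varphi_i}$. Exchangeability and comparison with $c^*$ give
\[
\E e_{n+1}^2\le\sigma_\varepsilon^2+\E\|f_\star-f_{c^*}\|^2+\lambda\E\|c^*\|^2=\sigma_\varepsilon^2+\|g-J\|^2+o(1).
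\]
By the Sherman--Morrison formula, $\tilde y_{n+1}-\ip{\hat c_\lambda}{\varphi_{n+1}}=(1+\tau)e_{n+1}$, where
\[
0\le\tau=\varphi_{n+1}^\top\Big(\sum_{i\le n}\varphi_i\varphi_i^\top+\lambda nI\Big)^{-1}\varphi_{n+1}\le d^{-\delta}\|\varphi_{n+1}\|^2\lesssim d^{-\delta}.
\]
The event $\tau>d^{-\delta/2}$ has probability smaller than any power of $d$. Since $e_{n+1}^2\le\sum_i\tilde y_i^2\lesssim n$, it contributes $o(1)$ to $\E(1+\tau)^2e_{n+1}^2$. Therefore
\[
\sigma_\varepsilon^2+\E\,\risk(\lambda)=\E(1+\tau)^2e_{n+1}^2\le\sigma_\varepsilon^2+\|g-J\|^2+o(1).
\]
By Theorem \ref{thm:features}(b), $J$ can be taken arbitrarily close to $(I-P_{\ge\kappa})g$. \qed

\medskip
Both proofs apply to the mirrored initialization. We put weight zero on the copies and multiply the other weights by $\sqrt2$. The bound $\|\varphi_{n+1}\|\lesssim1$ still holds, since it depends only on the law of a single neuron.

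\subsection{Lower Bounds}

The next two lemmas bound the norm of the second layer. They are proved in Sections \ref{pf:narrow} and \ref{pf:wide}.

\begin{lemma}\label{lem:narrow}
For each $\delta>0$, with probability $1-o(1)$, we have $\|c\|^2\le d^\delta N\|f_c\|^2$ for all $c\in\R^N$.
\end{lemma}

\begin{lemma}\label{lem:wide}
Let $\delta\in(0,1]$ and $N\ge nd^\delta$. With probability $1-o(1)$, the matrix $\mathbf K=(\ip{\varphi(\tilde x_i)}{\varphi(\tilde x_l)})_{i,l\le n}$ satisfies $\mathbf K\succeq d^{-\delta}I_n$.
\end{lemma}

Let $\phi$ be a fixed finite combination of functions $H[Q]$ with $\cost(Q)>\kappa$, normalized so that $\|\phi\|=1$. Choose $\delta\in(0,1]$ such that all these costs are at least $\kappa+4\delta$. The forms have degree $k\ge1$, so the functions $\mu_k$ are bounded. By \eqref{eq:stein} and Theorem \ref{thm:weights},
\begin{equation}\label{eq:corr}
\sup_{c\ne0}\frac{\ip{f_c}\phi^2}{\|c\|^2}=\frac1N\sum_{j=1}^N\big\langle\sigma(\ip{w_{j,T}}{\cdot}),\phi\big\rangle^2\lesssim d^{-\kappa-4\delta}.
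\end{equation}
If $\|f_c\|>2\|f_\star\|$, the error is at least $\|f_\star\|^2$ and there is nothing to prove. So we consider only $c$ with $\|f_c\|\le2\|f_\star\|$.

Suppose that we are in the setting of Theorem \ref{thm:approx}(b), or in that of Theorem \ref{thm:test}(b) with $N<nd^\delta$. Then $N=O(d^{\kappa+\delta})$, and Lemma \ref{lem:narrow} gives $\|c\|^2=O_\sP(d^{\kappa+2\delta})$ uniformly in $c$. In the remaining case, $N\ge nd^\delta$ and $n=O(d^\kappa)$. Lemma \ref{lem:wide} then gives, uniformly in $\lambda$,
\[
\|\hat c_\lambda\|^2=\tilde y^\top\mathbf K(\mathbf K+\lambda nI)^{-2}\tilde y\le d^\delta\|\tilde y\|^2=O_\sP(d^{\kappa+\delta}).
\]
In all cases, \eqref{eq:corr} shows that $\ip{f_c}\phi=o_\sP(1)$, uniformly over the relevant $c$. Hence $\|f_\star-f_c\|\ge\ip g\phi-o_\sP(1)$. We can take $\ip g\phi$ arbitrarily close to $\|P_{>\kappa}g\|$, which proves both lower bounds. The proofs of Theorem \ref{thm:weights} and of the two lemmas use $\eta$ and $n_0$ only through \eqref{eq:rho}.

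Finally, suppose that $\kappa\notin\mathcal K$, and put $\Delta=\inf_\lambda\risk(\lambda)-\|P_{>\kappa}g\|^2$. Its negative part is bounded and tends to zero in probability, and $\limsup\E\Delta\le0$. So $\E|\Delta|\to0$, which gives the last claim of Theorem \ref{thm:test}. \qed

\section{Proofs of the Corollaries}

\paragraph{Proof of Corollary \ref{cor:sample}.}
Here $\cost(g_k)=\theta k$, and $\kappa_T$ is the solution of $q\,(1-S(\kappa-\ell+1))=\kappa$. If $\kappa>\kappa_T$, take $\nu=\min(\kappa-\ell+1,1/S)$. Then Condition \ref{cond:step} holds and $\theta q<\kappa$, so $P_{\ge\kappa}g=0$ and Theorem \ref{thm:test}(a) applies.

If $\kappa<\kappa_T$, the upper bounds on $\eta$ hold with $\nu=\kappa-\ell+1<1/S$. For $\nu>0$, we have $\theta q>\kappa$ by the definition of $\kappa_T$. For $\nu\le0$, we have $\theta q=q\ge\ell>\kappa$. Theorem \ref{thm:test}(b) gives the claim. \qed

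\paragraph{Proof of Corollary \ref{cor:A}.}
For (a), a monomial of degree $j$ in the variables of $V^\perp$ vanishes to order at least $j$ on $V\supseteq Z$. Its cost is thus at least $j$. So $\|P_{>\kappa}g\|\ge\|P_{V,>\kappa}g\|$, and Theorem \ref{thm:test}(b) applies.

For (b), we have $\nu=3/4$, $\theta=1/4$ and $\kappa=1$. By Theorem \ref{thm:weights}, each overlap is $\lesssim d^{-1/8}$, so their maximum tends to zero. Since $\cost(z^2)=1/2<1$, Theorem \ref{thm:test}(a) gives vanishing error. Both facts hold for the mirrored initialization, as noted above. \qed

\paragraph{Proof of Corollary \ref{cor:B}.}
For (a), we first show that $\R Z$ has non-empty interior in $V$. If $\ell\le2$, then $\R Z=V$. Otherwise, $g_\ell$ depends only on $P_Vz$, and as a form on $V$ its partial derivatives are linearly independent. The Gordan--Noether theorem \cite{GN76,Los04} states that a form of degree at least two in at most four variables, whose Hessian determinant vanishes identically, has linearly dependent partial derivatives. So if $\dim V\le4$, the Hessian of $g_\ell$ on $V$ is invertible somewhere, and $Z$ has non-empty interior in $V$.

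It follows that a form vanishes on $Z$ if and only if it vanishes on $V$. This means that each of its monomials contains a variable of $V^\perp$. Thus $(I-P_{>0})g=\E[g(z)\mid P_Vz]$, and Theorem \ref{thm:approx}(a) applies.

For (b), we have $\ell=3$ and
\[
\Psi(z)=\big(z_4^2,\;z_4z_5,\;z_5^2,\;2z_1z_4+z_2z_5,\;z_2z_4+2z_3z_5\big).
\]
These five polynomials are linearly independent, so $V=\R^5$. Since $Q\circ\Psi=0$, we have $\cost(Q^m)=\ord(Q^m)\ge m$. Theorem \ref{thm:approx}(b) gives the lower bound.

Now consider the mirrored initialization with bounded $N$. The bound \eqref{eq:corr} still holds, so it suffices to show that the Gram matrix of the $2N$ neurons has smallest eigenvalue bounded away from zero in probability. The weights are $w_j^\pm=w_{j,0}\pm\Delta_j$. By Theorem \ref{thm:weights}, $\ip{\Delta_j}{w_{j,0}}\to0$ in probability, and both $\|\Delta_j\|$ and $\|\Delta_j\|^{-1}$ are $O_\sP(1)$. By independence, $\ip{w_{j,0}}{w_l^\pm}\to0$ for $l\ne j$. So, outside an event of arbitrarily small probability, the norms lie in a compact subset of $[1/2,\infty)$, and the off-diagonal entries of the cosine matrix $\mathbf C$ are bounded away from $\pm1$. Its entrywise powers then satisfy $\mathbf C^{\circ k}\succeq I/2$ for all $k$ beyond some $k_0$. The Gram matrix is $\sum_k\mathbf D_k\mathbf C^{\circ k}\mathbf D_k/k!$, where $\mathbf D_k$ is diagonal with entries $\|w_j^\pm\|^k\mu_k(\|w_j^\pm\|)$. The claim follows from \eqref{eq:tail} below. \qed

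\section{Proofs of Supplementary Lemmas}

\subsection{Proof of Lemma \ref{lem:trans}}\label{pf:trans}

Let $A(\pi)=\nabla^jQ(\Psi(\pi))$. By the definition of $j$, this symmetric tensor is not identically zero. This proves the lemma for $j=0$, so let $j\ge1$. We use two facts.
\begin{enumerate}
\item[(i)] If $v$ is in the image of $\nabla^2g_\ell(\pi)$, then $A(\pi)[v]=0$. This follows by differentiating the identity $\nabla^{j-1}Q(\Psi(\pi))\equiv0$.
\item[(ii)] If $v$ is in the kernel of $\nabla^2g_\ell(\pi)$, then the derivative of $A$ at $\pi$ in the direction $v$ is zero. This follows from the chain rule.
\end{enumerate}
Suppose that $A(\pi)[\pi^{\otimes m}]\equiv0$ for some $1\le m\le j$. Differentiating at $\pi$ along a kernel vector $v$ and using (ii) gives $A(\pi)[\pi^{\otimes(m-1)},v]=0$. By (i), the same holds for $v$ in the image. The Hessian is symmetric, so its kernel and image span $\R^r$. Thus $A(\pi)[\pi^{\otimes(m-1)}]\equiv0$. If the lemma failed, descending from $m=j$ would give $A\equiv0$, a contradiction. \qed

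\subsection{Proof of Lemma \ref{lem:narrow}}\label{pf:narrow}

We first show that for every $k_0\ge1$ there are $k_1$ and $C$ such that
\begin{equation}\label{eq:tail}
\sum_{k=k_0}^{k_1}\mu_k(s)^2\ge C^{-1}s^{-2k_1}\qquad\text{for all }s\ge1/2 .
\end{equation}
Let $m\in\{0,1\}$ be such that $\sigma^{(m)}$ has distinct finite limits, and fix $k\ge k_0$ with $k-m$ odd. As $s\to\infty$, the quantity $s^{k-m}\mu_k(s)=\E[\sigma^{(m)}(sG)H_{k-m}(G)]$ tends to a nonzero multiple of $\E[\operatorname{sign}(G)H_{k-m}(G)]\ne0$. This covers large $s$. Since $\sigma$ is not a polynomial, for each $s>0$ some $k\ge k_0$ has $\mu_k(s)\ne0$. Continuity and compactness cover the remaining $s$.

Choose $k_0$ with $Nd^{-k_0/3}\to0$. For $l\ne j$, the vector $w_{l,0}$ is independent of $(w_{j,0},w_{j,T})$. Together with Theorem \ref{thm:weights}, this shows that with probability $1-o(1)$, for all $l\ne j$,
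\[
|\ip{w_{l,0}}{w_{j,0}}|+|\ip{w_{l,0}}{w_{j,T}}|\le d^{-1/3},\quad
|\ip{w_{j,0}}{w_{j,T}}-1|\le d^{-c_0/2},\quad
\tfrac12\le\|w_{j,T}\|\le d^{\delta/(4k_1)}.
\]
Work on this event, and fix $k\in[k_0,k_1]$. The matrix $\mathbf M_k=(\ip{w_{l,0}}{w_{j,T}}^k)_{l,j}$ is $I+o(1)$ in operator norm. The functions $\psi_l=H_k(\ip{w_{l,0}}\cdot)$ have Gram matrix $(k!\ip{w_{l,0}}{w_{j,0}}^k)_{l,j}$, whose norm is at most $2\,k!$. By \eqref{eq:stein},
\[
(\ip{f_c}{\psi_l})_{l\le N}=N^{-1/2}\,\mathbf M_k\,\big(\mu_k(\|w_{j,T}\|)\,c_j\big)_{j\le N}.
\]
Therefore, for large $d$,
\[
\sum_j\mu_k(\|w_{j,T}\|)^2c_j^2\le2N\sum_l\ip{f_c}{\psi_l}^2\le4\,k!\,N\|f_c\|^2 .
\]
Summing over $k$ and using \eqref{eq:tail} gives $\|c\|^2\le Cd^{\delta/2}N\|f_c\|^2$. \qed

\subsection{Proof of Lemma \ref{lem:wide}}\label{pf:wide}

For one neuron $(a,w_0)$, let $F=(\sigma(\ip{w_T}{\tilde x_i}))_{i\le n}$. Given all the data, $\mathbf K$ is the average of $N$ independent copies of $FF^\top$. We first bound its conditional mean from below, by pairing $F$ with suitable test functions.

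\paragraph{Test functions.}
Define $D$ by $D^\ell=d^{\delta/3}$, and fix $M$ with $nD^{-M}\le1/d$. Since $\sigma^{(M)}\not\equiv0$, there is a smooth compactly supported $\chi_0$ on $\R$ such that $\chi=\chi_0^{(M)}$ satisfies $\int\chi\sigma=1$. Put
\[
v_i=\tilde x_i/\|\tilde x_i\|,\qquad \psi_i=(\chi/\gamma_d)\big(\sqrt d\,\ip{v_i}{w_0}\big),
\]
where $\gamma_d$ is the density defined after Lemma \ref{lem:smooth}, with $k=1$. The function $\chi/\gamma_d$ and each of its derivatives are bounded uniformly for large $d$. Let $\E'$ denote expectation over the neuron, given the data and the event $|a|\le D^{-\ell}$. Put $\mathbf A=\E'[F\psi^\top]$ and $\mathbf B=\E'[\psi\psi^\top]$. Writing the neuron as in \eqref{eq:param} with $A=v_l$ and $u\sim\operatorname{Unif}[-1,1]$, we have
\begin{align*}
\mathbf A_{il}&=\E_{u,\omega}\int\chi(\xi)\,\sigma(\ip{w_T(u,\xi)}{\tilde x_i})\,d\xi,\\
\mathbf B_{il}&=\E_{\omega}\int\chi(\xi)\,(\chi/\gamma_d)\big(\sqrt d\,\ip{v_i}{w_0(\xi)}\big)\,d\xi .
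\end{align*}

\paragraph{Off-diagonal entries.}
For $i\ne l$, the point $\tilde x_i$ is independent of $v_l$, $\omega$ and the batches. Integrate by parts $M$ times in $\xi$. Lemma \ref{lem:smooth} gives $\mathbf A_{il}\lesssim D^{-M}$. Since $\|\partial_\xi^mw_0\|=O(d^{-m/2})$, the chain rule gives $\mathbf B_{il}\lesssim d^{-M/2}\le D^{-M}$.

\paragraph{Diagonal entries.}
The entries $\mathbf B_{ii}$ are bounded. For $\mathbf A_{ii}$, first note that
\[
\E'\big[\sigma(\ip{w_0}{\tilde x_i})\psi_i\big]-1=\int\chi(\xi)\Big(\sigma\big(\xi\|\tilde x_i\|/\sqrt d\big)-\sigma(\xi)\Big)d\xi\lesssim d^{-1/2}.
\]
Replacing $w_0$ by $w_T$ inside $\sigma$ changes the left side by at most $C\,\E'|\ip{w_T-w_0}{\tilde x_i}|$. In this last expectation, $w_0$ is uniform on the sphere, and the trained neuron is independent of $\tilde x_i$. By the last claim of Lemma \ref{lem:prop} and $|a|\le d^{-\delta/3}$, we have $\|w_T-w_0\|\lesssim d^{-\delta/3}$. Hence $\mathbf A_{ii}-1\lesssim d^{-\delta/3}$.

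It follows that $\|\mathbf A-I\|\le1/2$ and $\|\mathbf B\|\le C$ with probability $1-o(1)$. On this event, every unit vector $v\in\R^n$ satisfies
\[
\tfrac14\le(v^\top\mathbf Av)^2=\big(\E'[\ip vF\ip v\psi]\big)^2\le C\,\E'\ip vF^2 .
\]
The event $|a|\le D^{-\ell}$ has probability $d^{-\delta/3}$. So $\E[FF^\top\mid\text{data}]\succeq2c_1d^{-\delta/3}I_n$ for a constant $c_1>0$.

\paragraph{Finite width.}
Put $R=nd^{\delta/3}$. Since $\|F\|^2\lesssim n$, the quantity $\E[\|F\|^2\mathbf 1\{\|F\|^2>R\}]$ is smaller than any power of $d$. So, with probability $1-o(1)$, the conditional mean of $FF^\top\mathbf 1\{\|F\|^2\le R\}$ is at least $c_1d^{-\delta/3}I_n$.

We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tro12} in the following form. If $\mathbf X_j$ are independent $n\times n$ matrices with $0\preceq\mathbf X_j\preceq RI$ and $\sum_j\E\mathbf X_j\succeq\mu I$, then $\sum_j\mathbf X_j\succeq(\mu/2)I$ with probability at least $1-ne^{-\mu/(8R)}$. Apply this, given the data, to the $N$ truncated matrices with $\mu=c_1Nd^{-\delta/3}$. Since $\mu/R\ge c_1d^{\delta/3}$, with probability $1-o(1)$ we have
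\[
\mathbf K\succeq\tfrac12c_1d^{-\delta/3}I_n\succeq d^{-\delta}I_n .
\]
This proves the lemma. \qed

\end{document}
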